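# How Much Must We Track? The Recording Cost of One Response in Ornstein–Uhlenbeck Networks with Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Destructive snapshots measure many variables once, while live recordings follow a few variables through time. Once the snapshots have been taken, how much recording does it take to predict one source–target response? We answer this for Ornstein–Uhlenbeck networks of arbitrary size $n$, with known well-conditioned covariance, bounded drift, and diagonal diffusion bounded above and below. When the graph is unknown and may contain feedback, we find the minimax risk up to constants for every such covariance, every budget, and every number of simultaneous reporters. It depends only on the sorted entries of the source's precision column, and a nonadaptive random design attains it. Supplying the diffusion and the exact spectrum does not lower its order. When an acyclic graph with $L\ge3$ layers is known, the worst-case budget for a fixed small error is $n^{1-1/(2L-5)}$, up to one logarithmic factor, for any fixed number of at least two reporters. Size-independent recording is thus always possible up to three layers and fails at four. This lower bound comes from hiding the Forrelation problem of quantum query complexity behind a fixed covariance. If a five-layer acyclic graph is unknown, the worst-case budget is linear in $n$.

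## 1 Introduction

A single-cell experiment can read thousands of molecular species by destroying the cell, or follow a handful of fluorescent reporters in a cell that stays alive. The first assay gives a covariance matrix. The second gives dynamical information, but each recording covers a small part of the network. An experimenter who wants to know how a pulse in one species changes another must decide which species to tag, in which combinations, and for how many cells.

Anonymous (2027) formulated this design problem for Ornstein–Uhlenbeck (OU) networks with a known acyclic graph. That work gives identification criteria for two-layer graphs and matching risk bounds for stars and special multiroot families. On a four-node star, it shows that following only the source and target has the same risk order as following every node. It leaves general trajectories and uncertain graphs open. Its results do not say whether one response remains cheap in a large, deep, or cyclic network.

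We determine this cost, treating the covariance as known and optimizing over all adaptive recording designs. Throughout, the covariance and diagonal diffusion are well conditioned and the drift is bounded. There are three contributions.

1. **A risk law for every covariance.** With no graph assumptions, the minimax risk is an explicit function of one precision column, up to constants independent of network size (Theorem 1). The lower bound survives when the diffusion and spectrum are supplied and every recorded cell is afterwards measured in full.
2. **The exact exponent for known acyclic graphs.** With $L\ge3$ layers and a fixed number of at least two reporters, a fixed small error costs $n^{1-1/(2L-5)}$ in the worst case, up to a factor $\log n$ (Theorem 3). Three, four, and five layers give exponents $0$, $2/3$, and $4/5$.
3. **The price of an uncertain graph.** Two acyclic networks with at most five layers already force the linear worst-case budget of unrestricted feedback (Theorem 4).

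## 2 Related Work

**Identification from equilibrium.** Continuous Lyapunov models relate covariance to drift (Varando & Hansen, 2020). Identification results use a known graph and diffusion (Dettling et al., 2023; Schwank & Drton, 2026), non-Gaussian noise (Recke & Hansen, 2026), or interventions (Salehkaleybar, 2026). Without such information, covariance leaves a skew-symmetric part of the drift free; see, for example, Bhandari (2026). Browning et al. (2025) analyze separately observed channels. The closest work is Anonymous (2027), whose model and estimand we adopt.

**Learning from partial recordings.** Turaga et al. (2013) and Soudry et al. (2015) combine recordings of different subsets of a neural population. Zhang & Takahashi (2026) do so in the frequency domain, assuming every pair is recorded together. Dalle & De Castro (2021) give minimax bounds for a sparse autoregressive matrix under random sampling. Wagenmaker et al. (2021) design inputs for a specified task. These works do not optimize which coordinates to record for one response given the covariance. That partial observations admit several hidden realizations is classical (Lindquist & Picci, 2015). Our lower bounds need realizations that also share the full covariance, diagonal noise, and spectrum, and that resist every choice of panel.

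**Sampling and query complexity.** The upper bound in Theorem 1 applies familiar importance sampling, as used in attribute-efficient learning (Cesa-Bianchi et al., 2011) and fidelity estimation (Flammia & Liu, 2011), to the fluctuation–response identity (Marconi et al., 2008). The new part is its optimality at every covariance. Forrelation was developed by Aaronson & Ambainis (2018). Building on Tal (2020), Bansal & Sinha (2021) proved its near-optimal query lower bound, and Sherstov et al. (2021) independently treated a random variant. We use the Bansal–Sinha theorem as stated in Appendix C.3 and adapt the resampling algorithm of Bravyi et al. (2021). Our contribution is the reduction in both directions between this query problem and stationary recordings.

## 3 Setting

The state $X(t)\in\mathbb R^n$ is stationary and satisfies

$$dX=AX\,dt+Q^{1/2}dW,\qquad A\Sigma+\Sigma A^\top+Q=0,\tag{1}$$

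where $Q=\operatorname{diag}(q_1,\dots,q_n)$. A network is *admissible* if

$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \Lambda^{-1}I\preceq Q\preceq\Lambda I,\qquad\|A\|\le\Lambda.\tag{2}$$

We fix any $\kappa>1$ and any $\Lambda\ge\Lambda_0(\kappa)$, where $\Lambda_0(\kappa)$ is a sufficiently large constant. Unmarked norms are Euclidean or operator norms. Constants $c,C$ and those implicit in $\asymp$ depend only on $\kappa,\Lambda$ unless stated otherwise.

Fix a source $k$ and a target $i\ne k$, and take the response horizon as the unit of time. Write $K=\Sigma^{-1}$ and $\Gamma(t)=\mathbb E[X(t)X(0)^\top]=e^{At}\Sigma$. The response to a unit pulse is

$$g=e_i^\top e^Ae_k=\gamma^\top v,\qquad \gamma=\Gamma(1)^\top e_i,\qquad v=Ke_k.\tag{3}$$

The *precision column* $v$ is supported on the source and its Markov blanket in the snapshot distribution. Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be its absolute entries, padded with zeros.

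**Observations.** The covariance $\Sigma$ is known. A *record* is the path of $X_O$ on $[0,\ell]$ in a fresh stationary copy of the system. Its *panel* $O$ contains at most $m$ nodes, and its cost is $\max(1,\ell)$. A *design* chooses each panel and duration using earlier records and independent randomness. Its total cost is at most an integer budget $T\ge1$. Risk is $\mathbb E|\widehat g-g|$.

Let $R(\Sigma;m,T)$ be the minimax risk over all designs and estimators. The worst case is taken over all admissible $(A,Q)$ with covariance $\Sigma$.

## 4 Method

We begin with no knowledge of the graph. We then find what a known acyclic graph saves, and show that acyclicity alone gives no such saving.

### 4.1 Unknown Graphs: A Risk Law for Every Covariance

Define

$$\Psi(v;m,T)=\frac1{\sqrt T}+\frac1{\sqrt{mT}}\sum_{j\le mT}v_{(j)}+\Big(\sum_{j>mT}v_{(j)}^2\Big)^{1/2}.\tag{4}$$

**Theorem 1 (Recording risk at a given covariance).** *For every $n\ge2$, every $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and all $m\ge2$ and $T\ge1$,*

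$$R(\Sigma;m,T)\asymp\Psi(v;m,T).\tag{5}$$

*The lower bound still holds if the design is given the true $Q$ and the unordered spectrum of $A$, and each record also reveals the entire final state $X(\ell)$. For $m=1$ without final states, the risk is at least $c$ at every budget, even given $Q$ and the spectrum.*

The first term of (4) is the risk of tracking the whole network. The second is the cost of sharing $m$ reporters among the important nodes. The third is the contribution of nodes that the budget cannot cover. The last two terms form Holmstedt's (1970) expression for interpolation between the $\ell_1$ and $\ell_2$ norms.

**An attaining design.** Let $x$ retain the $mT$ entries of $v$ that are largest in absolute value. For each unit-length record, tag the target and $m-1$ partners $j_1,\dots,j_{m-1}$, drawn independently with probabilities $|x_j|/\|x\|_1$. Average the statistic

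$$X_i(1)\,\frac{\|x\|_1}{m-1}\sum_{r=1}^{m-1}\operatorname{sign}(x_{j_r})X_{j_r}(0)\tag{6}$$

over the $T$ records. Theorem 1 says that adaptivity, long trajectories, and full likelihoods improve on this worst-case risk by at most a constant.

The lower bound constructs a plane in state space that is spread over many nodes. Two networks rotate this plane in opposite directions. A pulse at the source detects the direction, while every small panel nearly misses it. The proof is in Appendix A.

**Corollary 2 (Consequences for design).**

*(a) If every record uses one fixed panel $O\ni i$ with $|O|\le n-9$, the minimax risk is $\asymp T^{-1/2}+\|v_{O^c}\|$. This panel identifies the response for all admissible dynamics with covariance $\Sigma$ exactly when it contains the source and its Markov blanket.*

*(b) For $2\le m\le n$, $\ \sup_\Sigma R(\Sigma;m,T)\asymp1\wedge\sqrt{n/(mT)}$.*

*(c) For $m=2$, a randomized design using at most $r$ distinct panels has risk at most $C(\Psi+r^{-1/2})$.*

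*(d) If each node of the unknown graph has at most $\Delta$ neighbors, design (6) has risk at most $CT^{-\alpha}$. Here $C$ and $\alpha>0$ depend only on $\kappa,\Lambda,\Delta$, and feedback is allowed.*

*(e) If (6) is built from an independent estimate $\widehat v$, its risk is at most $C(\Psi+\mathbb E\|\widehat v-v\|)$.*

Part (a) decides when source–target tracking is as good as full tracking without a known graph. For $n\ge11$, this happens exactly when the rest of the precision column has norm $O(T^{-1/2})$. By part (c), error $\delta$ never requires more than $O(\delta^{-2})$ different two-reporter cell lines, although it may require many cells from each.

### 4.2 Known Acyclic Graphs: The Exponent of Depth

A known graph specifies the allowed off-diagonal entries of $A$. It has *at most $L$ layers* if it is acyclic and each directed path contains at most $L$ nodes. Let $T_L(n,\delta)$ be the least budget that achieves minimax risk at most $\delta$ for every such graph on $n$ nodes, every covariance admissible on it, and every source and target. The design may depend on all of these.

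**Theorem 3 (Depth law).** *Fix $L\ge3$ and $m\ge2$, and put $d=2L-5$. For every $\delta>0$,*

$$T_L(n,\delta)\le C_\delta\,n^{1-1/d}.\tag{7}$$

*If $L\ge4$, there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and all sufficiently large $n$,*

$$T_L(n,\delta)\ge c\,\frac{n^{1-1/d}}{\log n}.\tag{8}$$

*The lower bound holds even if the unordered spectrum is supplied. Constants may also depend on $L$ and $m$.*

The number $2L-5$ counts unknown operations between source and target. If the source is a root, its response follows from the source–target pair alone. Otherwise the pulse crosses at most $L-2$ sets of edges and $L-3$ intermediate sets of decay rates. Given the covariance and graph, each is a bounded sum of terms containing one unknown diagonal matrix. An adaptive design samples these diagonals by recording one node at a time (Appendix B).

For the converse, we use one layer of roots to mask a network, so that all $2L-5$ operations carry hidden signs while the covariance stays fixed. The response then encodes their Forrelation. We cancel this quantity from the source–target lag covariance and show that any small panel reveals little beyond the signs of its own nodes (Appendix C).

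### 4.3 Uncertain Acyclic Graphs

**Theorem 4 (Linear cost without the graph).** *There are $\delta_0,c>0$ with the following property. For every $n\ge7$, two admissible acyclic networks with at most five layers share their covariance, diffusion, and spectrum, yet any $m$-reporter design with risk at most $\delta_0$ on both requires $T\ge cn/m$.*

Corollary 2(b) matches this for $2\le m\le n$. The two networks disagree on the direction of influence between two groups of nodes. The proof is in Appendix C.2.

## 5 Examples

**When do more reporters help?** Suppose $v_{(j)}\asymp j^{-a}$ for $j\le n$, and $mT\le n/2$. If $a>1$, Theorem 1 gives risk $\asymp T^{-1/2}$, so two reporters are as good as $n$. If $1/2<a<1$, the risk is $\asymp T^{-1/2}+(mT)^{1/2-a}$. Reporters and records are then interchangeable until the first term dominates.

**What is structural knowledge worth?** The table gives worst-case budgets for two reporters and a fixed small error.

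| Graph | Budget |
|---|---|
| Known, at most three layers | $O(1)$ |
| Known, at most four layers | $n^{2/3}$, up to $\log n$ |
| Known, at most five layers | $n^{4/5}$, up to $\log n$ |
| Unknown, at most five layers | $\Theta(n)$ |
| Unknown, feedback allowed | $\Theta(n)$ |
| Unknown, feedback allowed, bounded degree | $O(1)$ |

## 6 Conclusion

Snapshots determine how difficult a response is to measure. Without a graph, the source's precision column gives both the optimal risk and a design that attains it. With a known acyclic graph, depth fixes the worst-case exponent, and size-independent recording extends exactly one layer beyond the two-layer setting.

**Limitations.** The model is linear and Gaussian, records are noiseless, and the snapshots cover all nodes. Except in Corollary 2(e), the covariance is exact. We measure absolute error, so these results do not replace the coupling-normalized bounds of Anonymous (2027). Theorems 3 and 4 do not allow full final states, and their hard examples are dense. The design for Theorem 3 reads diffusion coefficients from quadratic variation. We have not optimized its dependence on $L$ and $\delta$ or closed the logarithmic gap.

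## Reproducibility statement

The results are theoretical and use no numerical evidence. Appendix A proves Theorem 1 and Corollary 2. Appendix B proves (7). Appendix C proves Theorem 4 and (8).

## A Proofs for unknown graphs

### A.1 Compatible drifts and testing

Use the inner product $\langle x,y\rangle=x^\top Ky$, with norm $|\cdot|_K$. Write $x^*=x^\top K$ for vectors and $A^*=\Sigma A^\top K$ for the adjoint of a matrix. The Lyapunov equation is equivalent to

$$A=-D+J,\qquad D=\tfrac12QK,\qquad J^*=-J.\tag{9}$$

Under (2), $\langle x,Dx\rangle\ge|x|_K^2/(2\kappa\Lambda)$. Hence $e^{At}$ contracts $|\cdot|_K$, and

$$\|e^{At}\|\le\kappa e^{-t/(2\kappa\Lambda)},\qquad\|\Gamma(t)\|\le\kappa.\tag{10}$$

In particular $|g|,\|\gamma\|,\|v\|\le\kappa$. The time-reversed process has lag covariance $\Gamma(t)^\top=e^{A^*t}\Sigma$, so it is the OU process with parameters $(A^*,Q)$.

Suppose two networks share all supplied information, and every record has Kullback–Leibler divergence at most $I$ times its cost. The chain rule bounds the divergence of any adaptive transcript by $IT$. Pinsker's inequality and the two-point bound give

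$$IT\le\tfrac12\quad\Longrightarrow\quad\max_\pm\mathbb E_\pm|\widehat g-g_\pm|\ge|g_+-g_-|/8.\tag{11}$$

### A.2 The upper bound in Theorem 1

Consider (6) for any nonzero $x$. The statistic is $X_i(1)\,\widetilde x^\top X(0)$, where $\widetilde x$ is independent of the process and

$$\mathbb E\widetilde x=x,\qquad\mathbb E\|\widetilde x\|^2\le\|x\|^2+\frac{\|x\|_1^2}{m-1}.$$

Its mean is $\gamma^\top x$. Gaussian fourth moments bound its second moment by $3\kappa^2\mathbb E\|\widetilde x\|^2$. Therefore

$$\mathbb E|\widehat g-g|\le\kappa\|v-x\|+\frac{C}{\sqrt T}\Big(\|x\|+\frac{\|x\|_1}{\sqrt m}\Big).\tag{12}$$

Retaining the $mT$ largest entries of $v$ gives $C\Psi$.

### A.3 A hidden rotating plane

**Lemma 5.** *Let $\Sigma$ satisfy (2), let $S\subseteq[n]\setminus\{i\}$ have at least nine elements, and let $w$ be a Euclidean unit vector supported on $S$. For $0<\varepsilon\le\varepsilon_0(\kappa)$, there are two admissible networks with covariance $\Sigma$, the same diffusion, and the same spectrum, such that*

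$$|g_+-g_-|\ge c\,\varepsilon|v^\top w|.$$

*A record of panel $O$ and duration $\ell$, together with $X(\ell)$, has divergence at most $C\varepsilon^2|O\cap S|\,\|w\|_\infty^2\,\ell$.*

*Proof.* **The plane.** The set $S'=\{j\in S:w_j^2\le1/4\}$ has at least $|S|-3$ elements. Take a vertex of the polytope

$$\{y\in[-1,1]^{S'}:\ v^\top y=w^\top y=0\}.$$

All but at most two of its coordinates are $\pm1$. Normalizing gives a unit vector $b_0$ supported on $S'$, with $v^\top b_0=w^\top b_0=0$ and

$$\|b_0\|_\infty^2\le\frac1{|S|-5}\le\min\Big\{\frac14,\ \frac94\|w\|_\infty^2\Big\}.$$

Let $\mathcal W=\operatorname{span}(w,b_0)$, with Euclidean projector $\Pi$. Since $\Pi_{jj}=w_j^2+b_{0,j}^2$,

$$\Pi_{jj}=0\ \text{ off }S,\qquad\Pi_{jj}\le4\|w\|_\infty^2\ \text{ on }S,\qquad\Pi_{jj}\le\tfrac12\ \text{ on }S'.\tag{13}$$

From now on, orthogonality refers to $\langle\cdot,\cdot\rangle$. Let $P$ be the orthogonal projector onto $\mathcal W$. Complete $b=b_0/|b_0|_K$ to an orthonormal basis $(b,f)$ of $\mathcal W$. Since $\langle e_k,b\rangle=0$,

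$$Pe_k=\lambda f,\qquad|\lambda|\ge|\langle e_k,w\rangle|/|w|_K\ge\kappa^{-1/2}|v^\top w|.$$

The unit vector $a=\Sigma e_i/\sqrt{\Sigma_{ii}}$ satisfies $\langle a,x\rangle=x_i/\sqrt{\Sigma_{ii}}$. Thus $a\in\mathcal W^\perp$.

**The diffusion.** For a uniform random sign vector $\sigma$, (13) gives

$$\mathbb E\|(I-\Pi)\operatorname{diag}(\sigma)Kb_0\|^2=\sum_j(1-\Pi_{jj})(Kb_0)_j^2\ge\tfrac12(b_0^\top Kb_0)^2\ge\frac1{2\kappa^2}.$$

Fix a $\sigma$ attaining at least this value. By the triangle inequality, one choice $Q=2I\pm\operatorname{diag}(\sigma)$ has $\|(I-\Pi)QKb_0\|\ge1/(\sqrt2\kappa)$. Set $D=QK/2$. Distances in the two norms are comparable, so

$$(I-P)Db=\beta p,\qquad p\in\mathcal W^\perp,\quad|p|_K=1,\quad\beta\ge c(\kappa).$$

**The drifts.** For $\theta\in\{0,1\}$, define

$$A_{\theta,\varepsilon}=-D+(PD-DP)+\theta(ap^*-pa^*)+\varepsilon J,\qquad J=bf^*-fb^*.\tag{14}$$

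The last three terms are skew-adjoint, so (9) gives covariance $\Sigma$. The subspace $\mathcal W^\perp$ is invariant, and the restriction to it does not depend on $\varepsilon$. The induced map on the quotient is $-PDP+\varepsilon J$ on $\mathcal W$. Changing the sign of $\varepsilon$ replaces this map by its adjoint. Hence $A_{\theta,\varepsilon}$ and $A_{\theta,-\varepsilon}$ have the same spectrum, and

$$e_i^\top\big(e^{tA_{\theta,\varepsilon}}-e^{tA_{\theta,-\varepsilon}}\big)e_k=\lambda\sqrt{\Sigma_{ii}}\,\big\langle a,\big(e^{tA_{\theta,\varepsilon}}-e^{tA_{\theta,-\varepsilon}}\big)f\big\rangle.\tag{15}$$

**The response gap.** Put $A_0=A_{\theta,0}$ and $\phi_\theta(t)=\partial_\varepsilon\langle a,e^{tA_{\theta,\varepsilon}}f\rangle|_{\varepsilon=0}$. For $x\in\mathcal W$,

$$A_0x=-PDx-2(I-P)Dx,$$

which does not depend on $\theta$. Using $Jf=b$ and $a\perp\operatorname{range}J$, we obtain $\phi_\theta(0)=\phi_\theta'(0)=0$ and

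$$\phi_\theta''(0)=\langle a,A_0b\rangle=-2\beta\langle a,p\rangle,\qquad\phi_\theta'''(0)=\langle a,A_0^2b\rangle+\langle a,A_0JA_0f\rangle.$$

The last summand does not depend on $\theta$, so

$$\phi_1'''(0)-\phi_0'''(0)=-2\beta\,(1-\langle a,p\rangle^2).$$

For one choice of $\theta$, the second or third derivative therefore has magnitude at least $\beta/2$. Fix that choice.

The fourth derivative is bounded by $C(\kappa)$ on $[0,1]$. Taylor expansion at the two points $t_0/2$ and $t_0$ shows that the larger value of $|\phi_\theta|$ there is at least $c\beta t_0^3-Ct_0^4$. For small $t_0=t_0(\kappa)$, we thus obtain $\tau\in\{t_0/2,t_0\}$ with $|\phi_\theta(\tau)|\ge c(\kappa)$.

Take drifts $A_\pm=\tau A_{\theta,\pm\varepsilon}$ and diffusion $\tau Q$. They are admissible once $\Lambda_0(\kappa)$ is large enough. Contractivity bounds the second $\varepsilon$-derivative of $\langle a,e^{\tau A_{\theta,\varepsilon}}f\rangle$ by $1$. Hence (15) gives the stated gap for $\varepsilon\le\varepsilon_0(\kappa)$.

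**The divergence.** Reverse time. The observation becomes the full initial state and the $O$-coordinates of an OU process $Y^\pm$ with drift $A_\pm^*$. These adjoints leave $\mathcal W$ invariant.

Drive $Y^+$ and $Y^-$ by the same noise from the same stationary initial state. Their difference $Z$ solves

$$\dot Z=A_-^*Z-2\tau\varepsilon JY^+,\qquad Z(0)=0.$$

Thus $Z$ and $\dot Z$ lie in $\mathcal W$. Since $\mathbb E|JY^+|_K^2=2$, exponential stability gives $\mathbb E\|Z\|^2+\mathbb E\|\dot Z\|^2\le C\varepsilon^2$ at all times.

Let $E_O$ be the coordinate projector and put $\widetilde Y=Y^-+E_OZ$. This process has the same initial state and $O$-coordinates as $Y^+$. It solves the equation of $Y^-$ with the additional adapted drift

$$u=E_O\dot Z-A_-^*E_OZ.$$

By (13), $\mathbb E\|u\|^2\le C\varepsilon^2|O\cap S|\,\|w\|_\infty^2$.

Adding an adapted drift $h$ to a Brownian motion gives a law whose divergence from Wiener measure is at most $\frac12\mathbb E\int\|h\|^2dt$ (Lehec, 2013, Proposition 1). Apply this conditionally on the initial state, with $h=(\tau Q)^{-1/2}u$. Data processing finishes the proof. □

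### A.4 The lower bound in Theorem 1

**The first term.** Keep $a$ as above and let $e=e_k/|e_k|_K$. Since $i\ne k$, we have $\langle a,e\rangle=0$. Take diffusion $\tau I$ and drifts

$$A_\pm=\tau\big(-K/2\pm\varepsilon(ae^*-ea^*)\big).$$

The $\varepsilon$-derivative of $\langle a,e^{A_+}e\rangle$ at zero is $\tau+O(\tau^2)$. For a small fixed $\tau(\kappa)$ and small $\varepsilon$, the response gap is at least $c\varepsilon$.

Since $A_-=A_+^*$, the spectra agree. Girsanov's formula bounds the divergence of a fully observed path by $C\varepsilon^2\ell$. Taking $\varepsilon=c/\sqrt T$ in (11) gives risk at least $c/\sqrt T$.

The two processes are time reversals, so each single coordinate has the same law under both. Keeping $\varepsilon$ fixed proves the claim for $m=1$.

**The other terms.** Let $\psi_1,\psi_2$ be the second and third terms of (4). There is a vector $w$ with

$$\|w\|\le1,\qquad\|w\|_\infty\le(mT)^{-1/2},\qquad v^\top w=\max(\psi_1,\psi_2).\tag{16}$$

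If $\psi_1\ge\psi_2$, use $\operatorname{sign}(v_j)/\sqrt{mT}$ on the $mT$ largest entries. Otherwise use the remaining entries of $v$ divided by $\psi_2$. The sup-norm bound then follows from $\sqrt{mT}\,v_{(mT)}\le\psi_1<\psi_2$.

If $n\le9$, (16) gives $\Psi\le C/\sqrt T$, and we are done. Otherwise let $w'$ be $w$ with its $i$th entry set to zero. If $w'\ne0$, apply Lemma 5 with $S=[n]\setminus\{i\}$, direction $w'/\|w'\|$, and $\varepsilon=\varepsilon_1\|w'\|$. The transcript divergence is at most

$$C\varepsilon_1^2\,mT\,\|w'\|_\infty^2\le C\varepsilon_1^2.$$

For a small constant $\varepsilon_1$, (11) gives risk at least

$$c\,v^\top w'\ge c\big(\max(\psi_1,\psi_2)-\kappa/\sqrt T\big).$$

This bound is trivial if $w'=0$. Combining it with the bound $c/\sqrt T$ proves (5). Both constructions allow all the extra information stated in the theorem. □

### A.5 Proof of Corollary 2

(a) Averaging $X_i(1)v_O^\top X_O(0)$ gives the upper bound. Appendix A.4 gives the lower bound $c/\sqrt T$. If $v_{O^c}\ne0$, use Lemma 5 with $S=O^c$, $w=v_{O^c}/\|v_{O^c}\|$, and $\varepsilon=\varepsilon_0$. The two record laws are then identical, and the gap is at least $c\|v_{O^c}\|$.

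(b) By (16), $\Psi\le T^{-1/2}+2\min\{\|v\|,\|v\|_1/\sqrt{mT}\}$. For the converse, take $K=I+(1-\kappa^{-1})(e_kw^\top+we_k^\top)$, where $w$ is the unit vector with equal entries off $k$ and $w_k=0$. Then evaluate (4).

(c) Let $x$ be as in (6). Draw $r$ indices with probabilities $x_j^2/\|x\|^2$, and let $x'$ be the average of the corresponding vectors $\|x\|^2e_j/x_j$. Then $x'$ has at most $r$ nonzero entries, and

$$\mathbb E\|x'\|_1=\|x\|_1,\qquad\mathbb E\big(\gamma^\top(x'-x)\big)^2\le\kappa^4/r.$$

Run (6) with $x'$. Its conditional sampling error is at most $C\|x'\|_1/\sqrt T$.

(d) We use the weighting argument of Combes & Thomas (1973). For an integer $r\ge1$, let $E$ be diagonal with entries $\exp(\nu\min\{r,\operatorname{dist}(j,k)\})$, using undirected graph distance. Conjugation by $E$ changes each of $A$ and $A^\top$ by at most $\Delta\Lambda(e^\nu-1)$ in norm, and it fixes $Q$.

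By (10), the map $Y\mapsto AY+YA^\top$ has a bounded inverse in operator norm. For small $\nu=\nu(\kappa,\Lambda,\Delta)>0$, it follows that $\|E\Sigma E^{-1}-\Sigma\|\le1/(2\kappa)$. Hence $\|Ev\|\le\|EKE^{-1}\|\le2\kappa$.

The entries of $v$ at distance at least $r$ thus have norm at most $2\kappa e^{-\nu r}$. At most $(\Delta+1)^r$ nodes are closer. By (16),

$$\Psi\le C\big((\Delta+1)^{r/2}T^{-1/2}+e^{-\nu r}\big).$$

Choose $r$ to be a small multiple of $\log T$, rounded to a positive integer.

(e) Apply (12) to the truncation of $\widehat v$. Each of the last two terms of (4) is $1$-Lipschitz in $v$. □

## B The upper bound for known acyclic graphs

We prove (7). Write $\rho_j=-A_{jj}$ and $\Theta=\operatorname{diag}(\rho_j)$. One record of node $j$ reveals $q_j$ through its quadratic variation. Constants may depend on $L$.

### B.1 A source without parents

Here $\rho_k=q_k/(2\Sigma_{kk})$, and column $k$ of (1) gives $(\rho_kI-A)\Sigma e_k=q_ke_k$. Therefore

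$$g=\frac{\rho_k\Gamma_{ik}(1)-\Gamma_{ik}'(1)}{q_k}.$$

We have $q_k\ge\Lambda^{-1}$ and $|\Gamma_{ik}''|\le\kappa\Lambda^2$. Empirical lag covariances of the panel $\{i,k\}$, with a difference quotient of step $c\delta$, give error $\delta$ from $O(\delta^{-4})$ records.

### B.2 Reduction to unknown diagonal matrices

Now suppose $k$ has a parent in the known graph. Every path from $k$ then has at most $L-2$ edges. Group nodes into layers by the length of the longest path ending at them. Let $\Pi_l$ project onto layer $l$, and $\Pi_{<l}$ onto earlier layers.

Block Gaussian elimination gives a known unit block lower triangular matrix $U$ with $U\Sigma U^\top=\Omega$ block diagonal. The blocks of $\Omega$ are conditional covariances. Hence $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ and $\|U^{\pm1}\|\le\kappa$.

The matrix $\widetilde A=UAU^{-1}$ is block lower triangular, with the same diagonal blocks as $-\Theta$. It satisfies $\widetilde A\Omega+\Omega\widetilde A^\top=-UQU^\top$. Reading the diagonal entries and the strictly lower blocks gives

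$$\rho_j=\frac{\sum_sU_{js}^2q_s}{2\Omega_{jj}},\tag{17}$$

$$A^\circ:=A+\Theta=\Theta-U^{-1}\Theta U-\sum_lU^{-1}\Pi_lUQU^\top\Pi_{<l}\Omega^{-1}U.\tag{18}$$

Expanding the exponential in the off-diagonal part $A^\circ$ yields

$$g=\sum_{p=1}^{L-2}\int_{t_0+\dots+t_p=1}e^{-t_0\rho_i}e^{-t_p\rho_k}\;e_i^\top A^\circ e^{-t_1\Theta}A^\circ\cdots e^{-t_{p-1}\Theta}A^\circ e_k\;dt,\tag{19}$$

where all $t_r\ge0$. Substitute (18). Apart from the two scalar exponentials, each integrand becomes a bounded number of products

$$e_i^\top M_rD_rM_{r-1}\cdots D_1M_0e_k,\qquad r\le2(L-2)-1=d.\tag{20}$$

The matrices $M_s$ are known and have bounded norm. Each $D_s$ is $Q$, $\Theta$, or $e^{-t\Theta}$ with $t\in[0,1]$.

Every diagonal entry of a $D_s$ has a bounded unbiased estimate with bounded expected cost. For $Q$ this is immediate. By (17), $\rho_j=\mu_j\mathbb Eq_S$, where $\mu_j\le\kappa^3/2$ is known and the index $S$ has a known distribution. For the exponential, draw $P\sim\operatorname{Poisson}(t\mu_j\Lambda)$ and independent copies $S_1,\dots,S_P$. Then

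$$\mathbb E\prod_{s=1}^P(1-q_{S_s}/\Lambda)=e^{-t\rho_j},$$

and the product lies in $[0,1]$. This is the standard Poisson estimator (Beskos et al., 2006).

### B.3 Sequential sampling

We estimate (20) by the resampling scheme of Bravyi et al. (2021), using these random diagonal entries. Put $b=\lceil n^{1-1/d}\rceil$. To apply a diagonal $D$ to a known vector $\psi\ne0$, draw $b$ indices with probabilities $\psi_j^2/\|\psi\|^2$. Return the average $\psi'$ of the vectors $\widehat D_{jj}\|\psi\|^2e_j/\psi_j$, using fresh estimates each time. If $\psi=0$, return zero.

Conditionally on $\psi$, for every fixed vector $y$,

$$\mathbb E\psi'=D\psi,\qquad\operatorname{Var}(y^\top\psi')\le\frac{C\|y\|^2\|\psi\|^2}b,\qquad\mathbb E\|\psi'\|^2\le C\Big(1+\frac nb\Big)\|\psi\|^2.$$

The last bound follows by summing the variance bound over a basis.

Evaluate (20) from right to left in this way. Applying the exact remaining factors after each step defines a martingale. The final estimate is therefore unbiased, with variance at most

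$$\frac Cb\sum_{s=0}^{d-1}\Big(1+\frac nb\Big)^s\le C.$$

Sample the integration variables in (19) uniformly, and estimate the two scalar exponentials independently. This gives an unbiased estimate of $g$ with bounded variance and expected cost at most $Cb$.

Averaging $C\delta^{-2}$ copies gives error at most $\delta/2$. To enforce a hard budget, stop and return zero if the cost would exceed $2\kappa/\delta$ times its expected-cost bound. By Markov's inequality and $|g|\le\kappa$, this adds at most $\delta/2$ to the risk. This proves (7). □

## C Lower bounds for acyclic graphs

### C.1 Masking and comparison of records

Write $\widehat\Gamma(\zeta)=(\zeta I-A)^{-1}\Sigma$ for the Laplace transform of $\Gamma$.

**Lemma 6 (Masking by roots).** *Let $h$ consist of independent unit-variance OU roots with diagonal diffusion $Q_0$. Let $M,B$ be matrices such that $Q_1=-(B+B^\top+MQ_0M^\top)$ is positive diagonal. Add nodes $Y$ obeying*

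$$dY=\big(BY+(\tfrac12MQ_0-BM)h\big)dt+Q_1^{1/2}dW',$$

*with independent noise. Then $(h,Y)$ has covariance $\left(\begin{smallmatrix}I&M^\top\\M&I+MM^\top\end{smallmatrix}\right)$, and responses within $Y$ are entries of $e^{Bt}$. With $G_0=(\zeta I+Q_0/2)^{-1}$ and $G=(\zeta I-B)^{-1}$,*

$$\begin{aligned}\widehat\Gamma_{hh}&=G_0,&\widehat\Gamma_{Yh}&=(M+GMQ_0)G_0,\\ \widehat\Gamma_{hY}&=G_0M^\top,&\widehat\Gamma_{YY}&=MG_0M^\top+G(I+MQ_0G_0M^\top).\end{aligned}\tag{21}$$

*Proof.* In the coordinates $(h,Y-Mh)$, the drift is $\left(\begin{smallmatrix}-Q_0/2&0\\MQ_0&B\end{smallmatrix}\right)$. The noise covariance is the negative of this matrix plus its transpose. The stationary covariance in these coordinates is therefore $I$. Invert the block triangular resolvent and transform back. A pulse in $Y$ does not affect $h$. □

The spectral density of a network is

$$\Phi(\omega)=\widehat\Gamma(\mathrm i\omega)+\widehat\Gamma(\mathrm i\omega)^{\mathsf H}=(\mathrm i\omega I-A)^{-1}Q(\mathrm i\omega I-A)^{-\mathsf H}.$$

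In particular,

$$\Phi(\omega)=Q/\omega^2+O(|\omega|^{-3})\qquad(|\omega|\to\infty).\tag{22}$$

**Lemma 7 (Comparison of records).** *Suppose two admissible networks satisfy $\|\Phi_{OO}(\omega)-\Phi'_{OO}(\omega)\|_F\le\eta(1+\omega^2)^{-3/2}$ for all $\omega$. Then a record of panel $O$ and duration $\ell$ has divergence at most $C\eta^2\max(1,\ell)$.*

*Proof.* By (2) and (10), the matrices $S(\omega)=(1+\omega^2)\Phi_{OO}(\omega)$ and $S'(\omega)$ have eigenvalues in $[c,C]$.

First observe finitely many times $t\in[0,\ell]$. The function $f_t(s)=e^{s-t}\mathbf 1_{s\le t}$ has Fourier transform $e^{\mathrm i\omega t}/(1+\mathrm i\omega)$. Orthonormalize these functions in $L^2(\mathbb R)$ to obtain $\varphi_1,\dots,\varphi_p$, and apply the same linear transformation to the observations.

The two covariance matrices become compressions of multiplication by $S$ and $S'$. Their eigenvalues lie in $[c,C]$, so the Gaussian divergence is at most $C$ times their squared Frobenius distance. That squared distance is at most

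$$\frac1{2\pi}\int\|S(\omega)-S'(\omega)\|_F^2\sum_r|\widehat\varphi_r(\omega)|^2\,d\omega.$$

Every $f_t$ lies in $L^2[0,\ell]\oplus\mathbb Rf_0$. Bessel's inequality therefore gives $\sum_r|\widehat\varphi_r(\omega)|^2\le\ell+2$, and the divergence is at most $C\eta^2(\ell+2)$. Paths are continuous, so their divergence is the limit along increasing finite sets of times with dense union. □

### C.2 Proof of Theorem 4

Apply Lemma 6 with $Y=(k,w_1,w_2,i)$, three roots, and $Q_0=I$. Let $M$ be $\lambda$ times the unsigned vertex–edge incidence matrix of the path $k,w_1,w_2,i$, where $\lambda=\lambda(\kappa)>0$ is small. Set $Q_1=\operatorname{diag}(1+\lambda^2,1,1,1)$, which fixes the diagonal of $B$.

Give the edges $k\to w_1$ and $w_2\to i$ weight $-\lambda^2$. Add $w_1\to w_2$ with that weight in the first network, and $w_2\to w_1$ in the second. Both satisfy the lemma and share their covariance, diffusion, and spectrum. The first response is a nonzero constant, and the second is zero.

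The panel $\{i,k\}$ has the same law in both networks. Indeed, the only term of $\widehat\Gamma_{YY}$ that can differ is

$$G\Big(I+\frac{MM^\top}{\zeta+1/2}\Big).$$

Since $(\zeta I-B)e_k=(\zeta+\frac12)e_k+MM^\top e_k$, its column $k$ is $e_k/(\zeta+\frac12)$ in both networks. Its column $i$ is a common combination of $Ge_i$ and $Ge_{w_2}$. The $i$ and $k$ entries of these vectors do not depend on the orientation.

Now spread each of the other five nodes over $N=\lfloor(n-2)/5\rfloor$ nodes. Give all copies the original decay rate and diffusion, and couple each group only through its unit constant vector. These constant directions, together with $i$ and $k$, reproduce the seven-node network. The remaining directions are independent OU processes that are identical in both networks, with variance $1$ or $1/(1+2\lambda^2)$. Add isolated nodes to reach size $n$.

Both enlarged networks are admissible, have at most five layers, and still share covariance, diffusion, and spectrum. The difference of their spectral densities vanishes on $\{i,k\}^2$. Each other index contributes a factor $N^{-1/2}$. By (22), Lemma 7 applies with $\eta^2\le C(m/N+m^2/N^2)$.

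For $m\le N$, (11) proves the claim. For $m>N$, it follows from $T\ge1$. □

### C.3 The Forrelation distributions

The rest of the appendix proves (8). Fix $d=2L-5\ge3$; constants may depend on $L$ and $m$. Let $N$ be a power of two, $H$ the symmetric orthogonal Walsh–Hadamard matrix, and $u=N^{-1/2}\mathbf 1$. For $z=(z_1,\dots,z_d)\in\{\pm1\}^{dN}$, define

$$\operatorname{forr}(z)=u^\top\operatorname{diag}(z_d)H\operatorname{diag}(z_{d-1})\cdots H\operatorname{diag}(z_1)u.$$

Let $P_0$ be the uniform law of $z$. To define $P_1$, draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{d-1}\in\mathbb R^N$. Let $\varphi$ be the standard normal distribution function minus $1/2$, applied entrywise. Given the $\xi_r$, draw independent signs with

$$\mathbb E[z_r\mid\xi]=\varphi(H\xi_{r-1})\odot\varphi(\xi_r).$$

Here $\odot$ is the entrywise product, and the undefined factor is omitted for $r=1$ and $r=d$.

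**Query lower bound** (Bansal & Sinha, 2021, Theorem 3.2 and Corollary 3.5). *For a randomized algorithm that adaptively reads at most $D$ entries of $z$, the acceptance probabilities under $P_0$ and $P_1$ differ by at most*

$$C_d\sum_{l=d}^{d(d-1)}\Big(\frac{D\log N}{N^{1-1/d}}\Big)^{l/2}.\tag{23}$$

We also need two elementary properties. For sets $S_r\subseteq[N]$,

$$\mathbb E_1\prod_r\prod_{j\in S_r}z_{r,j}=\prod_{r=1}^{d-1}\mathbb E\Big[\prod_{j\in S_r}\varphi(\xi_{r,j})\prod_{j\in S_{r+1}}\varphi((H\xi_r)_j)\Big].$$

A factor vanishes if exactly one of $S_r,S_{r+1}$ is empty. Hence *any $d-1$ of the blocks $z_r$ are jointly uniform*.

Next, standard normals with correlation $\varrho$ satisfy $\mathbb E[\varphi(\xi)\varphi(\xi')]=\arcsin(\varrho/2)/(2\pi)$. Expanding $\operatorname{forr}$ gives

$$\mathbb E_1\operatorname{forr}\ge(4\pi)^{1-d},\qquad\mathbb E_0\operatorname{forr}=0.\tag{24}$$

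### C.4 Encoding the signs at fixed covariance

Draw uniform sign vectors $s_1,\dots,s_d$ independently of $z$, and set $x_r=s_r\odot z_r$. The signs $s$ will determine the covariance. The hidden signs $x$ will affect only the dynamics. Under either $P_0$ or $P_1$,

$$\text{any }d-1\text{ of the blocks }x_r\text{ are jointly uniform and independent of }s.\tag{25}$$

Define

$$V_1=I,\qquad V_r=\operatorname{diag}(s_r)HV_{r-1},\qquad\Xi_r=V_r^\top\operatorname{diag}(x_r)V_r,$$

and put $y_k=\operatorname{diag}(s_1)u$ and $y_i=V_d^\top u$. Each *letter* $\Xi_r$ is a symmetric orthogonal matrix. We call a scalar $y^\top\Xi_{r_p}\cdots\Xi_{r_1}y'$ a *word*. The *full word* is

$$y_i^\top\Xi_d\cdots\Xi_1y_k=\operatorname{forr}(z).\tag{26}$$

**Non-root nodes.** These form blocks at even levels:

- the source $k$ at level $0$;
- four blocks of $N$ nodes at level $2$;
- one block of $N$ nodes at each even level $r$ with $4\le r\le d-1$;
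- the target $i$ at level $d+1$.

Give a size-$N$ block $a$ at level $r$ the frame $E_a=V_r$. Set $E_k=y_k^\top$ and $E_i=y_i^\top$. All frames have orthonormal rows.

Set $B_{kk}=B_{ii}=-2$. For a size-$N$ block $a$ at level $r$, set $B_{aa}=-\rho_aI-\operatorname{diag}(x_r)$. Here $\rho_a=2,4,6,8$ for the four level-2 blocks, and $\rho_a=2$ otherwise.

Join $k$ to each level-2 block by two *links*, of types $\nu=1$ and $\nu=2$. Join every size-$N$ block to the block at the next even level by one link of type $1$. A link $e$ from block $b$ at level $r-1$ to block $a$ at level $r+1$ adds

$$N_e=\lambda^2c_eE_a\Xi_rE_b^\top$$

to block $(a,b)$ of $B$. We regard $N_e$ as zero outside that block. Here $\lambda=\lambda(\kappa)>0$ is small. The eight weights $c_e\in[-1,1]$ on links from $k$ are chosen in Appendix C.5. All other weights are $1$.

**Roots.** Each such link, of type $\nu$, receives two groups of $N$ roots at level $r$, indexed by $\pm$. Their diffusion is $2\nu I\mp\operatorname{diag}(x_r)$. Their columns of $M$ are

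$$\tfrac\lambda{\sqrt2}E_bV_r^\top\ \text{ on block }b,\qquad\pm\tfrac\lambda{\sqrt2}c_eE_aV_r^\top\ \text{ on block }a,$$

and zero elsewhere. Thus $M$ does not depend on $x$.

For a scalar function $f$, put $f_\nu^\pm=\frac12\big(f(2\nu+1)\pm f(2\nu-1)\big)$. The two groups contribute to $Mf(Q_0)M^\top$ the blocks $\lambda^2f_\nu^+I$ at $(b,b)$, $\lambda^2c_e^2f_\nu^+I$ at $(a,a)$, and $-f_\nu^-N_e$ at $(a,b)$. Summing over links gives

$$Mf(Q_0)M^\top=D_f-\sum_ef_{\nu(e)}^-(N_e+N_e^\top),\tag{27}$$

where $D_f$ is a multiple of the identity on each block and does not depend on $s$ or $x$.

For $f(q)=q$ we have $f_\nu^-=1$. Hence $B+B^\top+MQ_0M^\top$ is diagonal, and Lemma 6 applies with $I\preceq Q_1\preceq18I$ for small $\lambda$. Taking $f=1$ shows $\|M\|=O(\lambda)$, so the network is admissible. Its covariance depends only on $s$.

**Spectrum and graph.** The paired root groups have a fixed multiset of rates. For each size-$N$ non-root block, add $N$ isolated unit-variance nodes with rates $\rho_a-x_{r,j}$. The whole spectrum is then independent of $x$.

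Allow all edges from roots to non-roots, and from each even level to the next. This fixed graph has $1+(d+3)/2=L$ layers and $O(N)$ nodes. Choose $N\asymp n$ and pad with further isolated nodes.

Node $j$ of a size-$N$ block or group at level $r$ has the *own sign* $x_{r,j}$ and the unit vector $y=V_r^\top e_j$. The added isolated nodes inherit the own signs that set their rates. Every node's diffusion depends on $x$ only through its own sign, if it has one.

### C.5 Cancelling the full word from the lag covariance

Put $F=MQ_0G_0M^\top$. This is (27) with $f(q)=q/(\zeta+q/2)$, for which

$$f_\nu^-=\frac\zeta{(\zeta+\nu-\frac12)(\zeta+\nu+\frac12)},\qquad F_{kk}=4\lambda^2(f_1^++f_2^+).$$

Neither expression depends on the weights $c_e$. Use (21), (27), and the identity $(\zeta+2)Ge_k=e_k+G\sum_eN_ee_k$. With sums over the links from $k$,

$$G_{ik}=\frac1{\zeta+2}\sum_ee_i^\top GN_ee_k,\qquad\widehat\Gamma_{ik}=\sum_e\Delta_{\nu(e)}\,e_i^\top GN_ee_k,\qquad\Delta_\nu=\frac{1+F_{kk}}{\zeta+2}-f_\nu^-.\tag{28}$$

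Expand $G$ over directed paths of blocks. The diagonal resolvents are

$$(\zeta I-B_{aa})^{-1}=V_r\,\frac{(\zeta+\rho_a)I-\Xi_r}{(\zeta+\rho_a)^2-1}\,V_r^\top.\tag{29}$$

Adjacent square frames cancel. Each path therefore gives words whose letters increase from right to left. The letter of each traversed link is present, and the letter of each visited size-$N$ block is optional.

Let $c_{p\nu}$ be the weight of the type-$\nu$ link into the $p$th level-2 block, and put

$$w_\nu(\zeta)=\sum_{p=1}^4\frac{c_{p\nu}}{(\zeta+2p)^2-1}.$$

Up to a common nonzero rational factor, the full word has coefficient $(w_1+w_2)/(\zeta+2)$ in $G_{ik}$ and coefficient $\Delta_1w_1+\Delta_2w_2$ in $\widehat\Gamma_{ik}$.

We can write

$$\Delta_\nu=\frac{p_\nu(\zeta)}{(\zeta+2)(\zeta+\frac12)(\zeta+\frac32)(\zeta+\frac52)},\qquad\deg p_\nu\le3.$$

Moreover $p_1\ne p_2$, because $f_1^-\ne f_2^-$.

The four fractions defining $w_\nu$ are linearly independent. They therefore span all functions $p(\zeta)/\prod_{j=0}^4(\zeta+2j+1)$ with $\deg p\le3$. Choose the weights so that $w_1$ and $w_2$ have numerators $c'p_2$ and $-c'p_1$, with $c'>0$ small enough that all weights lie in $[-1,1]$. The full word then vanishes from $\widehat\Gamma_{ik}$ and survives in $G_{ik}$.

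Let $\chi(t)$ be its coefficient in $e_i^\top e^{Bt}e_k$. This is a nonzero analytic function that does not depend on $N$, $s$, or $x$. Choose $\tau\in[1,2]$ with $\chi(\tau)\ne0$, and multiply the drift and diffusion by $\tau$. This preserves the covariance and the cancellation.

Every other word in the response omits some even letter $\Xi_r$. Written in terms of $(z,s)$, such a word is linear in $s_r$, so it has mean zero given $z$. Thus $\mathbb E[g\mid z]=\chi(\tau)\operatorname{forr}(z)$. By (24),

$$|\mathbb E_1g-\mathbb E_0g|\ge4\delta_0,\qquad\delta_0:=\tfrac14|\chi(\tau)|(4\pi)^{1-d}.\tag{30}$$

### C.6 A panel reveals little beyond its own signs

**Lemma 8.** *There is a set $\mathcal G$ of pairs $(s,x)$, of probability $1-o(1)$ under both $P_0$ and $P_1$, with the following property. Suppose $(s,x),(s,x')\in\mathcal G$ agree on the own signs of a panel $O$ with $|O|\le m$. Then their records of duration $\ell$ have divergence at most $CN^{-1}\log^3N\cdot\max(1,\ell)$.*

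*Proof.* We examine $\widehat\Gamma_{\alpha\beta}$ for nodes $\alpha,\beta$. By (21), it is determined by $s$ and the own signs of $\alpha,\beta$ when $\alpha$ is a root or either node is isolated.

In the remaining cases, expand (21) using (27) and (29). The entry is a sum of boundedly many terms. Their coefficients come from a fixed finite list of strictly proper rational functions with poles in the open left half-plane. They depend only on the blocks or groups of $\alpha,\beta$ and the own sign of $\beta$.

To describe the terms, note that $G$ acts on three kinds of vectors:

- $e_\beta$, when $\beta$ is not a root;
- $E_a\Xi_ry_\beta$ on a block $a$ joined to the block of $\beta$ by a link of level $r$;
- $E_ay_\beta$ on an end block $a$ of the link belonging to a root $\beta$.

The path expansion of $G$ then appends increasing letters, starting no lower than the level of that block. The terms without $G$ are words with at most one letter.

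Suppose first that $a=k$ and $\beta\ne k$. The term factors into a word of magnitude at most $1$ times either $y_k^\top\Xi_1y_\beta$ or $y_k^\top y_\beta$. In the second case $\beta$ is a level-1 root, and this factor is $\pm N^{-1/2}$. It thus suffices to bound the one-letter word in the first case.

Every other term is a single word. It is increasing, except possibly when $a$ lies below a non-root $\beta$. In that case, the rightmost letter $\Xi_r$ has on its left nothing, or $\Xi_{r-1}$, or a second $\Xi_r$. In the last situation, cancel $\Xi_r^2=I$. Finally, if the rightmost letter has the level of $\beta$, remove it: it multiplies $y_\beta$ by the own sign of $\beta$.

An empty word is determined by $s$. Every remaining nonempty word has three properties.

1. Its lowest letter $\Xi_t$ occurs exactly once.
2. To the right of $\Xi_t$ stands either $y_\beta$ with $\beta$ not at level $t$, or $\Xi_{t+1}y_\beta$ with $\beta$ at level $t+2$.
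3. It omits at least one of the $d$ letters.

For property 3, a word with several letters can contain $\Xi_1$ only if $\beta=k$. It then contains $\Xi_d$ only if $\alpha=i$, and the full word was cancelled from that entry.

We now bound these words. For $t<r$, the matrix $V_tV_r^\top$ is $H\operatorname{diag}(s_{t+1})$ times an orthogonal matrix independent of $s_{t+1}$. Hoeffding's inequality bounds its entries, and those of its transpose. The same argument bounds $V_ty_i$ for $t<d$, while $V_dy_i=u$. For $V_ty_k$, use the signs $s_1$. A union bound gives, with probability $1-o(1)$,

$$\|V_ty_\beta\|_\infty\le C\sqrt{\log N/N}\qquad\text{whenever }\beta\text{ is not at level }t.\tag{31}$$

A word with properties 1–3 has the form $\sum_ja_jx_{t,j}b_j$, where $\|a\|=1$. By (25), $x_t$ is uniform and independent of $(a,b)$. Hoeffding's inequality bounds the word by $C\sqrt{\log N}\,\|b\|_\infty$, except with probability $N^{-4}$.

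If $b=V_ty_\beta$, use (31). If $b=V_t\Xi_{t+1}y_\beta$, each entry of $b$ is a one-letter word, so the same argument first gives $\|b\|_\infty\le C\log N/\sqrt N$. There are $O(N^2)$ words in all. Let $\mathcal G$ be the event that they are all at most $\eta=C\log^{3/2}N/\sqrt N$ in magnitude.

Now take two networks as in the lemma. Each entry of $\Phi_{OO}-\Phi'_{OO}$ is a combination of a fixed finite set of bounded rational functions of $\omega$, with coefficients $O(\eta)$. The diffusions agree on $O$, so by (22) this combination is $O(|\omega|^{-3})$.

The combinations with this decay form a fixed finite-dimensional space, on which $\sup_\omega(1+\omega^2)^{3/2}|\cdot|$ is a norm. Equivalence of norms bounds each entry by $C\eta(1+\omega^2)^{-3/2}$. Lemma 7 finishes the proof. □

### C.7 From a design to a query algorithm

Suppose budget $T\le cN^{1-1/d}/\log N$ achieves risk at most $\delta_0$ on every network just constructed. Clip the estimator to $[-\kappa,\kappa]$, which cannot increase its error. By (30),

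$$|\mathbb E_1\widehat g-\mathbb E_0\widehat g|\ge2\delta_0.\tag{32}$$

We build a query algorithm for $z$. It draws $s$ and gives the design the graph, covariance, and spectrum, none of which requires a query.

When the design requests a record, the algorithm reads the at most $m$ entries of $z$ that determine the panel's own signs. It picks some $x'$ with these signs and $(s,x')\in\mathcal G$, choosing arbitrarily if none exists. It then samples the record from the network $(s,x')$. At the end, it accepts with probability $(\widehat g+\kappa)/(2\kappa)$.

This algorithm makes at most $mT$ queries. If $(s,x)\in\mathcal G$, Lemma 8 and the chain rule bound the divergence between the true and simulated transcripts by $CT\log^3N/N=o(1)$. Together with (32), this shows that its acceptance probabilities under $P_0$ and $P_1$ differ by at least $\delta_0/\kappa-o(1)$.

For sufficiently small $c$ and large $N$, this contradicts (23). Since $N\asymp n$, (8) follows. □
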